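\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{An elementary proof of exact recovery\\ by a sketched semidefinite program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixon and Xie proved that two planted communities can be recovered by solving a semidefinite program on a random sample of vertices and classifying the other vertices by majority vote.
We give a short, self-contained proof of their theorem.
A single estimate on the margin of the vote controls both stages of the algorithm, and the only probabilistic tools are Markov's inequality and the union bound.
The proof also covers smaller sampling rates, down to the threshold that Mixon and Xie conjectured and that Abdalla and Bandeira established for a program tuned with the model parameters.
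\end{abstract}

\section{Introduction}

Semidefinite programming is a reliable way to find communities in a graph, but its cost grows quickly with the number of vertices.
When the communities are pronounced, a fraction of the vertices should be enough to reveal them.
Mixon and Xie~\cite{MixonX:20} turned this observation into an algorithm and bounded the fraction it needs.
The purpose of this paper is to give a simpler proof of their guarantee.

The setting is the \textbf{stochastic block model} $G\sim\mathsf{SBM}(n/2,n/2,p,q)$.
The vertex set $[n]$ consists of two hidden communities $S_1$ and $S_2$ of size $n/2$, and edges appear independently, with probability $p$ inside a community and $q$ between the two.
Throughout,
\[
p=\frac{\alpha\log n}{n},
\qquad
q=\frac{\beta\log n}{n},
\]
where $\alpha>\beta>0$ are fixed and $n$ is a large even integer.
We write $A$ for the adjacency matrix of $G$, $E$ for its edge set, $J$ for an all-ones matrix, and $g:=1_{S_1}-1_{S_2}$ for the vector of labels.
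A subscript $V$ restricts a vector or matrix to the indices in $V$, and $\|\cdot\|$ is the spectral norm.

For a fixed rate $\gamma\in(0,1]$, the \textbf{sketch-and-solve algorithm} of~\cite{MixonX:20} has three steps:
\begin{itemize}
\item[1.]
Form $V\subseteq[n]$ by keeping each vertex with probability $\gamma$, independently of the other vertices and of $G$.
\item[2.]
Put $\mu:=|E|/\binom{n}{2}$ and solve
\begin{equation}
\label{eq.sdp}
\text{maximize}
\quad
\operatorname{tr}((A_V-\mu J)X)
\quad
\text{subject to}
\quad
\operatorname{diag}(X)=1,
\quad
X\succeq0.
\end{equation}
If the maximizer is unique and equals $hh^\top$ for some $h\in\{\pm1\}^V$, split $V$ into $\hat{R}_1$ and $\hat{R}_2$ by the signs of $h$.
Otherwise, split $V$ at random.
\item[3.]
Form $\hat{S}_i$ by adding to $\hat{R}_i$ each vertex outside $V$ that has more neighbors in $\hat{R}_i$ than in $\hat{R}_{3-i}$.
\end{itemize}
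Two guarantees are known, the first being the main theorem of~\cite{MixonX:20}.
We state them for comparison and use neither.

\begin{proposition}[\cite{MixonX:20,AbdallaB:21}]
\label{prop.known}
In each of the following cases, $\{\hat{S}_1,\hat{S}_2\}=\{S_1,S_2\}$ with probability $1-o(1)$.
\begin{itemize}
\item[(a)]
The algorithm is run as above, and $\gamma>\frac{16}{3}\cdot\frac{2\alpha+\beta}{(\alpha-\beta)^2}$.
\item[(b)]
The algorithm is run with $\frac{p-q}{\log p-\log q}$ in place of $\mu$, and $\gamma>\frac{2}{(\sqrt{\alpha}-\sqrt{\beta})^2}$.
\end{itemize}
\end{proposition}

Both proofs condition on $V$, treat the sample as an unbalanced block model, and analyze steps~2 and~3 separately.
For~(a), Mixon and Xie diagonalize the mean and the variance of a dual certificate and apply the matrix Bernstein inequality, in two cases depending on $\mu$.
For~(b), Abdalla and Bandeira quote the recovery theorem of Hajek, Wu and Xu for communities of unknown sizes~\cite{HajekWX:16b}.
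That theorem rests on the estimate $\|A-\mathbb{E}A\|=O(\sqrt{\log n})$, which is derived in~\cite{HajekWX:16} from Seginer's theorem~\cite{Seginer:00} and Talagrand's concentration inequality.

Two observations let us dispense with all of this.
First, if we do not condition on $V$, then the votes received by any vertex, sampled or not, are independent Bernoulli variables with rates $\gamma p$ and $\gamma q$.
One computation then shows that every vertex wins its vote by a margin of order $\log n$, and this serves steps~2 and~3 at once.
Second, with margins this large, any bound of the form $\|A-\mathbb{E}A\|=o(\log n)$ suffices, and such a crude bound has a short direct proof.
Apart from two uses of Chebyshev's inequality, all of our tail estimates come from Markov's inequality and the fact that a Bernoulli variable $\xi$ with rate $r$ satisfies
\begin{equation}
\label{eq.mgf}
\log\mathbb{E}e^{t\xi}
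=\log(1+r(e^t-1))
\leq r(e^t-1)
\qquad
(t\in\mathbb{R}).
\end{equation}

Section~2 estimates the margins.
Section~3 shows that the semidefinite program succeeds when the margins exceed the noise, and then bounds the noise.
Section~4 assembles these facts into a theorem that contains Proposition~\ref{prop.known}(a), and Section~5 offers some closing remarks.

\section{The margin of the vote}

Define the \textbf{margin} of a vertex $i\in[n]$ by
\[
m_i:=\sum_{j\in V}g_ig_jA_{ij}.
\]
This is the number of sampled neighbors of $i$ in its own community minus the number in the other community.
The following is the usual Chernoff computation for block models (see~\cite{AbbeBH:16} and Lemma~1 in~\cite{AbdallaB:21}), except that we average over the sample and the graph together.

\begin{lemma}
\label{lem.margin}
If $\kappa:=\frac{\gamma}{2}(\sqrt{\alpha}-\sqrt{\beta})^2>1$, then there is a constant $\epsilon>0$ such that $\min_{i\in[n]}m_i>\epsilon\log n$ with probability $1-o(1)$.
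\end{lemma}

\begin{proof}
Fix $i$.
The Bernoulli variables $1_{\{j\in V\}}A_{ij}$ with $j\neq i$ are independent.
Of these, $\frac{n}{2}-1$ have rate $\gamma p$ and enter $m_i$ with a plus sign, and $\frac{n}{2}$ have rate $\gamma q$ and enter with a minus sign.
Define $t>0$ by $e^t=\sqrt{\alpha/\beta}$.
By~\eqref{eq.mgf},
\[
\log\mathbb{E}e^{-tm_i}
\leq(\tfrac{n}{2}-1)\gamma p(e^{-t}-1)+\tfrac{n}{2}\gamma q(e^t-1)
\leq1-\kappa\log n.
\]
Hence $\mathbb{P}\{\min_im_i\leq\epsilon\log n\}\leq e\cdot n^{1+t\epsilon-\kappa}$, which is $o(1)$ for $\epsilon:=(\kappa-1)/(2t)$.
\end{proof}

\section{Margins versus noise}

Positive margins are exactly what step~3 requires.
Step~2 requires slightly more, as the next lemma explains.
It is the standard dual certificate argument~\cite{AbbeBH:16,Bandeira:18,HajekWX:16}, arranged as in the proof of Theorem~2 in~\cite{HajekWX:16}.

\begin{lemma}
\label{lem.certificate}
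Let $C\in\mathbb{R}^{k\times k}$ be symmetric, let $h\in\{\pm1\}^k$ and $\rho\in\mathbb{R}$, and suppose
\[
\min_{i\in[k]}h_i(Ch)_i>\|C-\rho hh^\top\|.
\]
Then $hh^\top$ is the only maximizer of $\operatorname{tr}(CX)$ subject to $\operatorname{diag}(X)=1$ and $X\succeq0$.
\end{lemma}

\begin{proof}
Let $D$ be the diagonal matrix with $D_{ii}=h_i(Ch)_i$, and put $Z:=D-C$.
Then $Zh=0$, and every unit vector $x\perp h$ satisfies $x^\top Zx=x^\top Dx-x^\top(C-\rho hh^\top)x>0$.
Thus $Z\succeq0$, and $h$ spans its kernel.
For any feasible $X$, we have $\operatorname{tr}(DX)=\operatorname{tr}(D)=h^\top Ch$, so
\[
\operatorname{tr}(Chh^\top)-\operatorname{tr}(CX)
=\operatorname{tr}(ZX)
=\|Z^{1/2}X^{1/2}\|_F^2
\geq0.
\]
Equality forces $ZX=0$.
Each column of $X$ is then a multiple of $h$, and $\operatorname{diag}(X)=1$ gives $X=hh^\top$.
\end{proof}

In our application, the left-hand side of the hypothesis will be nearly the smallest margin in the sample, and the right-hand side will be at most $\|A-\mathbb{E}A\|+2$.
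To bound this norm, we reduce to test vectors with entries in $\{0,\pm1\}$.
The reduction is a variant of Lemma~3.3 of Bilu and Linial~\cite{BiluL:06}, from which we take the idea of using the test vectors for coordinates of similar size and the row sums for the rest.
We settle for a weaker conclusion from a weaker hypothesis, and so it is enough to integrate over level sets, as one does to prove Cheeger's inequality.

\begin{lemma}
\label{lem.level sets}
Let $W\in\mathbb{R}^{n\times n}$ be symmetric, and let $a,b>0$.
Suppose that
\begin{itemize}
\item[(i)]
$\sum_j|W_{ij}|\leq a$ for every $i$, and
\item[(ii)]
$u^\top Wv\leq b|T|$ for every $T\subseteq[n]$ and all $u,v\in\{0,\pm1\}^n$ that vanish outside $T$.
\end{itemize}
Then $\|W\|\leq2\sqrt{ab}$.
\end{lemma}

\begin{proof}
Fix a unit vector $x$.
For $t>0$, let $x^{(t)}$ have entries $\operatorname{sign}(x_i)1_{\{|x_i|>t\}}$, and let $N(t)$ be the size of its support.
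Then
\[
\int_0^\infty x^{(t)}\,dt=x,
\qquad
\int_0^\infty2tN(t)\,dt=\sum_ix_i^2=1.
\]
For $s<t$, the quantity $|\langle Wx^{(s)},x^{(t)}\rangle|$ is at most $aN(t)$ by~(i).
It is also at most $bN(s)$ by~(ii), since $\pm x^{(t)}$ vanishes outside the support of $x^{(s)}$.
Put $\eta:=\sqrt{b/a}$, and use the first bound when $s\leq\eta t$ and the second when $t<s/\eta$:
\begin{align*}
|x^\top Wx|
&\leq2\iint_{0<s<t}|\langle Wx^{(s)},x^{(t)}\rangle|\,ds\,dt\\
&\leq2\int_0^\infty\eta t\cdot aN(t)\,dt+2\int_0^\infty\frac{s}{\eta}\cdot bN(s)\,ds
=a\eta+\frac{b}{\eta}
=2\sqrt{ab}.
\qedhere
\end{align*}
\end{proof}

Each hypothesis can now be checked with one union bound.
The use of degrees and edge counts to control eigenvalues of random graphs goes back to Kahn and Szemer\'edi~\cite{FriedmanKS:89} (see also~\cite{FeigeO:05}), and a union bound over sign vectors, corresponding to $T=[n]$, appears in~\cite{GuedonV:16}.

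\begin{lemma}
\label{lem.noise}
With probability at least $1-2/n$, we have $\|A-\mathbb{E}A\|\leq11(\alpha+1)(\log n)^{3/4}$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem.level sets} with
\[
W:=A-\mathbb{E}A,
\qquad
a:=(3\alpha+2)\log n,
\qquad
b:=(10\alpha+4)\sqrt{\log n}.
\]
Since $2\sqrt{ab}\leq11(\alpha+1)(\log n)^{3/4}$, it is enough to show that (i) and (ii) each fail with probability at most $1/n$.

For~(i), the degree $d_i$ of vertex $i$ satisfies $\mathbb{E}e^{d_i}\leq e^{2np}=n^{2\alpha}$ by~\eqref{eq.mgf}, so it exceeds $(2\alpha+2)\log n$ with probability at most $n^{-2}$.
As $\sum_j|W_{ij}|\leq d_i+\alpha\log n$, a union bound over $i$ gives the claim.

For~(ii), fix $(T,u,v)$ with $|T|=k\geq1$, and put $\ell:=\log(25n/k)>3$.
The number of such triples is $\binom{n}{k}9^k\leq(9en/k)^k\leq e^{k\ell}$.
Write
\[
Y:=\tfrac{1}{2}u^\top Wv=\sum_{\substack{i,j\in T\\i<j}}c_{ij}W_{ij},
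\qquad
c_{ij}:=\tfrac{1}{2}(u_iv_j+u_jv_i)\in[-1,1],
\]
and take $\theta:=\ell/\sqrt{\log n}$.
By~\eqref{eq.mgf}, and since $\log n\geq1$,
\[
\log\mathbb{E}e^{\theta c_{ij}W_{ij}}
\leq p\,(e^{\theta c_{ij}}-1-\theta c_{ij})
\leq p\sum_{r\geq2}\frac{\theta^r}{r!}
\leq\frac{p\,e^\ell}{\log n}
=\frac{25\alpha}{k}.
\]
The sum $Y$ has at most $k^2/2$ independent terms, so $\log\mathbb{E}e^{\theta Y}\leq25\alpha k/2\leq5\alpha k\ell$.
Therefore
\[
\mathbb{P}\{u^\top Wv>bk\}
=\mathbb{P}\{\theta Y>(5\alpha+2)k\ell\}
\leq e^{-2k\ell}.
\]
The triples with $|T|=k$ thus contribute at most $e^{-k\ell}$ to the union bound, and (ii) fails with probability at most
\[
\sum_{k=1}^n\Big(\frac{k}{25n}\Big)^k
\leq\frac{1}{n}\sum_{k\geq1}\frac{k}{25^k}
\leq\frac{1}{n}.
\qedhere
\]
\end{proof}

\section{Main result}

The preceding lemmas yield the following guarantee for the unmodified algorithm of~\cite{MixonX:20}.

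\begin{theorem}[main result]
\label{thm.main}
Fix $\alpha>\beta>0$ and $\gamma\in(0,1]$ with
\[
\gamma>\frac{2}{(\sqrt{\alpha}-\sqrt{\beta})^2}.
\]
Run steps~1--3, with $\mu=|E|/\binom{n}{2}$, on $G\sim\mathsf{SBM}(n/2,n/2,p,q)$, where $p=(\alpha\log n)/n$ and $q=(\beta\log n)/n$.
Then $\{\hat{S}_1,\hat{S}_2\}=\{S_1,S_2\}$ with probability $1-o(1)$.
\end{theorem}

This contains the theorem of Mixon and Xie, Proposition~\ref{prop.known}(a), because
\[
\frac{2}{(\sqrt{\alpha}-\sqrt{\beta})^2}
=\frac{2(\sqrt{\alpha}+\sqrt{\beta})^2}{(\alpha-\beta)^2}
\leq\frac{4(\alpha+\beta)}{(\alpha-\beta)^2}
<\frac{16}{3}\cdot\frac{2\alpha+\beta}{(\alpha-\beta)^2}.
\]

\begin{proof}[Proof of Theorem~\ref{thm.main}]
The imbalance $\Delta:=\sum_{j\in V}g_j$ of the sample has mean $0$ and variance at most $n$.
The density $\mu$ has mean $\frac{p+q}{2}-\frac{p-q}{2(n-1)}=\frac{p+q}{2}+o(1/n)$ and variance at most $p/\binom{n}{2}=o(1/n^2)$.
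By Chebyshev's inequality and Lemmas~\ref{lem.margin} and~\ref{lem.noise}, the bounds
\[
|\Delta|\leq n^{2/3},
\qquad
|\mu-\tfrac{p+q}{2}|\leq\tfrac{1}{n},
\qquad
\min_{i\in[n]}m_i>\epsilon\log n,
\qquad
\|A-\mathbb{E}A\|=O((\log n)^{3/4})
\]
hold together with probability $1-o(1)$.
We show that for large $n$, they force the algorithm to succeed.
Note that the third bound makes $V$ nonempty.

For step~2, put $C:=A_V-\mu J$, $h:=g_V$ and $\rho:=\frac{p-q}{2}$.
Since $\mu|\Delta|=o(1)$,
\[
\min_{i\in V}h_i(Ch)_i
=\min_{i\in V}(m_i-\mu g_i\Delta)
\geq\epsilon\log n-o(1).
\]
On the other hand, $\mathbb{E}A=\frac{p+q}{2}J+\rho gg^\top-pI$, so $C-\rho hh^\top$ is a principal submatrix of
\[
A-\mu J-\rho gg^\top=(A-\mathbb{E}A)+(\tfrac{p+q}{2}-\mu)J-pI.
\]
Consequently $\|C-\rho hh^\top\|\leq\|A-\mathbb{E}A\|+2=o(\log n)$.
By Lemma~\ref{lem.certificate}, the only maximizer of~\eqref{eq.sdp} is $g_Vg_V^\top$, and so $\{\hat{R}_1,\hat{R}_2\}=\{S_1\cap V,S_2\cap V\}$.
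Finally, each $i\notin V$ has $m_i>0$, so step~3 assigns it to its own community.
\end{proof}

\section{Discussion}

The hypothesis on $\gamma$ enters the proof only through Lemma~\ref{lem.margin}: a sampling rate that makes the vote reliable also makes the relaxation tight.
This explains why the simpler argument gives the better constant.
The matrix Bernstein inequality bounds the noise by a multiple of $\log n$, which competes with the signal, so its constants must be tracked and they appear in the threshold.
The bound in Lemma~\ref{lem.noise} is of lower order, so its constants are irrelevant.
Since the last step of our proof is deterministic, the dependence of $\mu$ on the graph also needs no special treatment.

We make no claim to the value of the threshold, which was conjectured in~\cite{MixonX:20} and first attained in~\cite{AbdallaB:21} with a multiplier computed from $p$ and $q$.
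Likewise, the conclusion of Lemma~\ref{lem.noise} is weaker than the known bounds in~\cite{FeigeO:05,HajekWX:16}.
The contribution here is an elementary proof, which shows along the way that the observed edge density is as good a multiplier for this purpose.

Our argument does rely on the two communities having equal size, which makes $\mu\Delta$ negligible and $\mu$ close to $\frac{p+q}{2}$.
It therefore does not address the questions in~\cite{MixonX:20} about communities of different proportions.
Lemmas~\ref{lem.certificate}--\ref{lem.noise} make no use of balance, and they may help to simplify the analysis in that setting as well.

\end{document}
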